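\documentclass[11pt]{article}

\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\declaretheorem[name=Theorem, numberwithin=section]{theorem}
\declaretheorem[name=Lemma, sibling=theorem]{lemma}
\declaretheorem[name=Proposition, sibling=theorem]{proposition}
\declaretheorem[name=Definition, sibling=theorem]{definition}
\declaretheorem[name=Corollary, sibling=theorem]{corollary}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prog}{prog}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\inp}[1]{\langle #1 \rangle}

\title{The Query Complexity of Linear Correlated Equilibria\\ in Two-Player Games}
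\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many queries to a convex game are needed to compute a \emph{linear correlated equilibrium}. Anagnostides, Farina, Fishelson, Luo, and Schneider (2026) showed that the optimal linear swap regret in $d$ dimensions is $\Theta(d\sqrt T)$ for large $T$. In self-play, their algorithm reaches an $\epsilon$-equilibrium after $O(d^2/\epsilon^2)$ gradient queries. Their lower bound, however, is about a learner facing an adversary. It leaves open whether an algorithm that controls all players of a fixed game can do with far fewer queries.

We show that the quadratic dependence on $d$ is unavoidable, already with two players. On \emph{every} convex body of large dimension $d$, and for every $\epsilon$ below a fixed inverse polynomial in $d$, the randomized query complexity is $\Theta(d^2\log(1/\epsilon))$. Moreover, for every $\zeta>0$ there is a constant $\epsilon>0$ at which $\Omega(d^{2-\zeta})$ queries are needed on a suitable polytope, even if each player's cost is linear in their own strategy. For deviations of degree $r$ the exponent $2$ becomes $r+1$, which is again optimal. The hard games are Lipschitz continuous, the output may be any distribution, and each query may reveal a player's entire cost function against the queried strategy of the opponent.
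\end{abstract}

\section{Introduction}

In a convex game, each player picks a point from a convex set $\cP\subset\R^d$ and pays a cost that is convex in their own choice. A distribution over strategy profiles is a \emph{$\Phi$-equilibrium} if no player benefits from applying a map $\phi\in\Phi$ to their recommended strategy. Constant maps give coarse correlated equilibria, and arbitrary maps give correlated equilibria. Between the two lie \emph{linear correlated equilibria}, for which $\Phi$ consists of the affine maps from $\cP$ to itself~\citep{GGM08,FP23}.

This notion owes much of its appeal to its tractability. Finding a correlated equilibrium of polynomial support to inverse-polynomial precision takes exponentially many queries, even in two-player convex games~\citep{ADFGSZ26}. Linear correlated equilibria can instead be computed in polynomial time, either by minimizing \emph{linear swap regret} or by cutting-plane methods~\citep{FP24,DFFPS25} in the style of~\citet{PR08}. The question then becomes which polynomial is the right one.

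For regret minimization, \citet{AFFLS26} answered this question. They gave an algorithm with linear swap regret $O(d\sqrt T)$ on any convex body, and a body on which no learner does better when $T=\Omega(d^4)$. In self-play, their algorithm computes an $\epsilon$-approximate linear correlated equilibrium from $O(d^2/\epsilon^2)$ gradient queries. They also extended their approach to nonlinear deviations, such as low-degree polynomials.

A regret lower bound does not limit equilibrium computation, however. An adversary can react to the learner, whereas a game is fixed in advance. A learner is charged for every round, whereas an algorithm can discard its iterates and output points it has never queried. The two problems do differ: cutting planes converge geometrically, which no learner can. To our knowledge, the best lower bound for linear correlated equilibria has been the $\Omega(d\log(1/\epsilon))$ gradient queries inherited from convex minimization~\citep{NY83}. That bound does not separate them from coarse correlated equilibria.

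\subsection{Our results}

We determine how far the $O(d^2/\epsilon^2)$ query bound can be improved. Our first result gives the complexity at high precision up to an absolute constant.

\begin{theorem}
\label{thm:high-informal}
There is a constant $C$ such that, for every $d\ge C$, every convex body $\cP\subset\R^d$, and every $\epsilon\le d^{-C}$, the randomized query complexity of computing an $\epsilon$-approximate linear correlated equilibrium of a two-player convex game on $\cP$ is $\Theta(d^2\log(1/\epsilon))$.
\end{theorem}

The new part is the lower bound; the upper bound is a standard cutting-plane argument (\Cref{prop:upper}). That argument finds a coarse correlated equilibrium with $O(d\log(1/\epsilon))$ queries, so the two notions are separated by a factor of $d$. The shape of $\cP$ plays no role here, in contrast to linear swap regret, which is smaller on the simplex than in the worst case.

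\Cref{thm:high-informal} is still consistent with an algorithm that makes $d\cdot\poly(1/\epsilon)$ queries. Our second result rules this out, and also covers polynomial deviations.

\begin{theorem}
\label{thm:low-informal}
Fix $r\ge1$, and consider $\epsilon$-approximate equilibria with respect to deviations of degree at most $r$, in two-player games where each player's cost is linear in their own strategy.
\begin{enumerate}
\item For every $\zeta>0$ there is $\epsilon>0$ such that, for all large $d$, some polytope in $\R^d$ requires $\Omega(d^{r+1-\zeta})$ queries.
\item For all large $d$, some polytope in $\R^d$ requires $d^{r+1}/\polylog(d)$ queries at precision $\epsilon=1/\polylog(d)$.
\end{enumerate}
\end{theorem}

The exponent is optimal, because $O(d^{r+1}\log(1/\epsilon))$ queries suffice. Taking $r=1$, no algorithm makes $d^{2-\zeta}f(\epsilon)$ queries, whatever the function $f$. In this sense, self-play with the algorithm of~\citet{AFFLS26} has the best possible dependence on $d$ among all algorithms, including centralized, randomized, and computationally unbounded ones. Together, the two theorems identify the worst-case complexity of linear correlated equilibria as $d^2\log(1/\epsilon)$, up to $\polylog(d)$ factors, throughout the range $\epsilon\le1/\polylog(d)$.

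\paragraph{Technical approach} Both proofs hide one deviation $\phi$ that benefits the two players, in total, at every profile the algorithm can find. We first describe the costs by a discontinuous oracle. Interpolating it on a grid would not do, because a query where many cells meet could reveal many answers at once. We instead use a random partition of unity, under which each evaluation reveals at most one new answer with high probability (\Cref{lemma:reduction}).

For \Cref{thm:high-informal}, the deviation moves toward the affine map $(x,y)\mapsto(a,Mx)$. The oracle says something about $a$ only at points where $y\approx Mx$. To locate $a$, the algorithm must produce such points for $\Omega(d)$ independent values of $x$. This amounts to learning $\Omega(d^2\log(1/\epsilon))$ bits about $M$, at $O(1)$ bits per query. The use of a random matrix to guard a second problem is inspired by~\citet{MSSV22}.

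For \Cref{thm:low-informal}, we hide a tree of strings that can only be uncovered in depth-first order, one symbol at a time. The deviation reads how much of a string a strategy displays, and writes out the entire corresponding child string. The main step is to fit this into a polytope whose dimension is only about the $(r+1)$th root of the number of symbols. \Cref{sec:related} discusses the antecedents of these ideas.

\section{Preliminaries}

Throughout, $\cP\subset\R^d$ is a convex body with $d\ge2$, and logarithms are natural. We write $\|\cdot\|$ for the norm with unit ball $\cP-\cP$; Lipschitz constants refer to this norm unless stated otherwise. A function $g:\cP\to\R$ is \emph{admissible} if it is convex and $1$-Lipschitz. Such a function varies by at most $1$ over $\cP$. At every point it has a subgradient $\ell$ with $|\inp{\ell,p-p'}|\le1$ for all $p,p'\in\cP$; when $0\in\cP$, this implies the normalization of~\citet{AFFLS26}. A linear function is admissible exactly when it varies by at most $1$ over $\cP$.

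\paragraph{Games and equilibria} A \emph{two-player convex game} on $\cP$ is a pair of continuous costs $c_1,c_2:\cP\times\cP\to\R$ such that every $c_1(\cdot,q)$ and every $c_2(p,\cdot)$ is admissible. An \emph{endomorphism} is a map from $\cP$ to itself. For a set $\Phi$ of endomorphisms, a distribution $\mu$ on $\cP\times\cP$ is an \emph{$\epsilon$-approximate $\Phi$-equilibrium} if, for all $\phi\in\Phi$,
\[
\E_{(p,q)\sim\mu}[c_1(p,q)-c_1(\phi(p),q)]\le\epsilon
\quad\text{and}\quad
\E_{(p,q)\sim\mu}[c_2(p,q)-c_2(p,\phi(q))]\le\epsilon .
\]
We let $\Phi_r$ be the set of polynomial endomorphisms of degree at most $r$. It is compact and convex, and has dimension at most $d\binom{d+r}{r}$. Linear correlated equilibria correspond to $\Phi_1$. All of these notions are invariant under affine changes of coordinates.

\paragraph{Queries} An algorithm knows $\cP$ and adaptively queries profiles $(p,q)\in\cP\times\cP$. In our lower bounds, it receives the entire functions $c_1(\cdot,q)$ and $c_2(p,\cdot)$, exactly. It may output any distribution. The \emph{query complexity} is the least worst-case number of queries of a randomized algorithm that succeeds with probability at least $2/3$ on every game. For the upper bound, it is enough to receive normalized subgradients of the two functions at $p$ and $q$, respectively.

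\begin{proposition}
\label{prop:upper}
Let $\Phi$ be a finite-dimensional, compact, and convex set of continuous endomorphisms that contains the identity. For $\epsilon\le1/2$, a deterministic algorithm finds an $\epsilon$-approximate $\Phi$-equilibrium with $O(\dim(\Phi)\log(1/\epsilon))$ subgradient queries.
\end{proposition}

This is the method of~\citet{PR08} with centers of gravity in place of ellipsoids, and it is not meant to be computationally efficient. For coarse correlated equilibria, one takes $\Phi$ to be the convex hull of the identity and the constant maps. The proof, like all others not given in the main body, is in~\Cref{sec:proofs}.

\section{A tight lower bound on every convex body}
\label{sec:high}

This section proves \Cref{thm:high-informal}. We start with a reduction that also underlies \Cref{sec:low}.

\subsection{From hidden deviations to continuous games}

We think of an oracle that, given the opponent's strategy $q$, returns a cost function $g_q$. No continuity in $q$ is required.

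\begin{definition}[Hard family]
\label{def:hard}
Let $\alpha\in(0,1]$, and let $Q,L\ge1$ with $Q$ an integer. An \emph{$(\alpha,Q,L)$-hard family} for $\Phi$ is a random secret that determines an $L$-Lipschitz deviation $\phi\in\Phi$, a set of \emph{terminal} points in $\cP$, and an oracle. When called at $q\in\cP$, the oracle returns an admissible function $g_q$ that depends only on $q$, the secret, and fresh randomness. Two properties must hold.
\begin{enumerate}
\item \emph{(Gain)} For all nonterminal $p,q$ and all possible answers $g_p,g_q$,
\begin{equation}
\label{eq:gain}
g_q(p)-g_q(\phi(p))+g_p(q)-g_p(\phi(q))\ge\alpha .
\end{equation}
\item \emph{(Secrecy)} Any algorithm that is not given the secret and makes at most $Q$ calls has probability at most $\alpha/100$ of calling the oracle at a terminal point.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lemma:reduction}
If $\Phi$ has an $(\alpha,Q,L)$-hard family, then computing an $(\alpha/8)$-approximate $\Phi$-equilibrium takes more than $Q/2-1$ queries. This holds even for symmetric games $c_1(p,q)=c(p,q)$, $c_2(p,q)=c(q,p)$ of the form
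\begin{equation}
\label{eq:game}
c(p,q)=\sum_j\pi_j(q)\big(g_j(p)-g_j(p_0)\big).
\end{equation}
Here $p_0\in\cP$ is any fixed point, the $g_j$ are answers of the oracle, and the probability vector $\pi(q)$ is $\poly(d,Q,L,1/\alpha)$-Lipschitz as a map into $\ell_1$.
\end{lemma}

To prove this, we cover $\cP$ by a sequence of small random balls with thin soft boundaries, and assign each point to the first ball that contains it. An algorithm can find the boundary of a ball it has already met. It is unlikely to land on the boundary of a new one.

\subsection{A hidden contraction}

By John's theorem~\citep{John48}, we may assume $B_2\subseteq\cP\subseteq dB_2$, where $B_2$ is the Euclidean unit ball. Let $d\ge800$, $n=\lfloor d/2\rfloor$, and $0<\delta\le d^{-32}$. We denote the first $n$ coordinates of a point by $x$ and the next $n$ by $y$. The secret consists of independent and uniformly random
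\[
a\in[-d^{-1},d^{-1}]^n\quad\text{and}\quad M\in[-d^{-2},d^{-2}]^{n\times n}.
\]
Let $\psi(p)=(a,Mx)$, with a zero appended if $d$ is odd. Since $\|a\|_2\le1/2$ and $\|M\|_{\mathrm{op}}\le1/(2d)$, we have $\psi(\cP)\subseteq B_2\subseteq\cP$. The hidden deviation is
\[
\phi(p)=(1-\lambda)p+\lambda\psi(p),\qquad\lambda=\frac{\delta^2}{80d^2}.
\]
It is an affine endomorphism, and hence $1$-Lipschitz. Algorithm~\ref{alg:high} defines the oracle.

\begin{algorithm}[t]
\caption{The oracle for high precision}
\label{alg:high}
\DontPrintSemicolon
\KwIn{A point $q\in\cP$ with leading coordinates $(x,y)$}
\uIf{more than $n/2$ indices $i$ have $|y_i-(Mx)_i|>\delta$}{
Pick such an $i$ uniformly at random, and let $\ell$ be the unit vector of coordinate $y_i$ times the sign of $y_i-(Mx)_i$\;
}
\uElseIf{some index $j$ has $|x_j-a_j|>\delta$}{
Pick the smallest such $j$, and let $\ell$ be the unit vector of coordinate $x_j$ times the sign of $x_j-a_j$\;
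}
\Else{
The point $q$ is terminal; let $\ell=0$\;
}
\Return $g_q:p\mapsto\frac{\delta}{42d^2}\left(\frac5\delta\|p-q\|_2^2+\inp{\ell,p}\right)$\;
\end{algorithm}

When $p$ and $q$ are close, the linear term of $g_q$ makes $\phi$ profitable. When they are far apart, the quadratic term does, because $\psi$ is a contraction.

\begin{lemma}
\label{lemma:high-gain}
The answers of Algorithm~\ref{alg:high} are admissible and satisfy~\eqref{eq:gain} with $\alpha=\delta^5$.
\end{lemma}

\subsection{Finding a terminal point requires learning the matrix}

The oracle discloses the coordinates of $a$ in order. The calls at which the algorithm first reaches each coordinate therefore form a nearly triangular system. The next lemma shows that the values of a random linear function on such a system are hard to guess.

\begin{lemma}
\label{lemma:smallball}
Fix $a\in[-d^{-1},d^{-1}]^n$ and $S\subseteq[n]$. For each $j\in S$, fix $b_j\in\R$ and $x^j\in\R^n$ such that $\|x^j\|_2\le d$,
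\[
|x^j_i-a_i|\le\delta\ \text{ for all } i<j,\qquad\text{and}\qquad|x_j^j-a_j|\ge\delta^{1/8}.
\]
If $m$ is uniform in $[-d^{-2},d^{-2}]^n$, then
$\Pr\big[\,|\inp{m,x^j}-b_j|\le\delta\text{ for all }j\in S\,\big]\le5^n\delta^{|S|/4-1/2}$.
\end{lemma}

We apply this to the rows of $M$. Each call raises the probability of guessing correctly by at most a factor of $5$, which leads to the following bound.

\begin{lemma}
\label{lemma:high-secrecy}
An algorithm that makes $Q=\lfloor n^2\log(1/\delta)/128\rfloor$ calls to Algorithm~\ref{alg:high} reaches a terminal point with probability at most $2\delta^{12}\le\delta^5/100$.
\end{lemma}

Setting $\delta=(8\epsilon)^{1/5}$ and applying \Cref{lemma:reduction} with $p_0=0$, we obtain the main result of this section. We have not tried to optimize the constants.

\begin{theorem}
\label{thm:high}
Let $d\ge800$ and $\epsilon\le d^{-161}$. On any convex body $\cP\subset\R^d$, computing an $\epsilon$-approximate linear correlated equilibrium takes $\Omega(d^2\log(1/\epsilon))$ queries. In suitable affine coordinates, the hard games are symmetric with cost
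\[
c(p,q)=\tfrac{5}{42d^2}\|p\|_2^2+\inp{V(q),p},
\]
where $V$ is $\poly(d,1/\epsilon)$-Lipschitz.
\end{theorem}

Together with \Cref{prop:upper}, this proves \Cref{thm:high-informal}. Both nonlinearities in $c$ are needed. If $V$ were affine, $d+1$ queries would reveal it. If the quadratic term were absent and $\cP$ were a simplex, then $d+1$ queries would reveal the bimatrix game on the vertices, whose correlated equilibria solve the problem.

\section{Constant precision and polynomial deviations}
\label{sec:low}

We now prove \Cref{thm:low-informal}. Here we cannot afford to lose powers of $d$ in the precision, so we design the polytope together with the deviation.

\subsection{Storing strings in few dimensions}

Our building block encodes a string as a point, so that linear functionals can approximately test its prefixes. The tests are also \emph{exactly} monotone, which is what will make the deviation an endomorphism.

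\begin{lemma}
\label{lemma:strings}
Let $k\ge1$, $b\ge2$, and $\eta\in(0,1/2]$. In dimension $O(k^4\eta^{-2}\log b)$, there are points $a_s$, for $s\in[b]^k$, and linear functionals $f_w$, for strings $w$ over $[b]$ of length at most $k$, such that for every $s$:
\begin{enumerate}
\item $f_\emptyset(a_s)=1$, and $f_w(a_s)\ge f_{w'}(a_s)\ge0$ whenever $w$ is a prefix of $w'$;
\item $f_w(a_s)\ge1-\eta$ if $w$ is a prefix of $s$, and $f_w(a_s)\le\eta$ otherwise.
\end{enumerate}
\end{lemma}

\subsection{The construction}

\paragraph{The secret} Fix integers $r,H\ge1$ and $D\ge2$, and let $G=rH$ and $\eta=4^{-G-3}$. For $h\in[G]$, define
\[
o(h)=(h-1)\bmod H\qquad\text{and}\qquad k_h=\big\lceil D^{(3/4)^{o(h)}/4}\big\rceil ,
\]
and let $k_{G+1}=D$. A \emph{block} of level $h\in[G+1]$ is a tuple $\beta\in[k_1]\times\dots\times[k_{h-1}]$. The blocks form a tree whose root is the empty tuple. A block $\beta$ of level $h\le G$ has children $(\beta,i)$ for $i\in[k_h]$. We split such a block as $\beta=(\beta',\beta'')$, where $\beta''$ consists of its last $o(h)$ entries. In the linear case $r=1$, the part $\beta'$ is always empty.

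The secret assigns to each block $\beta$ of level $h$ an independent uniform string $s_\beta\in[b]^{k_h}$. The total number of symbols is $N=\sum_{h=1}^{G+1}k_1\cdots k_h$, and we take $b=100N^2/\eta^2$. Since $\frac14\sum_{i<H}(3/4)^i=1-(3/4)^H$,
\begin{equation}
\label{eq:N}
D^{r+1-r(3/4)^H}\le N\le(G+1)2^GD^{r+1}.
\end{equation}

\paragraph{The polytope} We take $\cP=\cP_1\times\dots\times\cP_{G+1}$, which will not depend on the secret. Along with $\cP_h$ we define, for each block $\beta$ of level $h$, a point $v_\beta\in\cP$ that is zero outside the $h$th factor, and linear \emph{tests} $F_{\beta,i}$ that read only that factor.

For $h\le G$, take one copy of the space of \Cref{lemma:strings} with $k=k_h$ for each possible value of $\beta''$; we call these copies \emph{slots}. In their direct sum, let $\cP_h$ be the convex hull of the origin and of all points that equal some $a_s$ in one slot and zero in the others. The point $v_\beta$ has $a_{s_\beta}$ in slot $\beta''$. For $0\le i\le k_h$, the test $F_{\beta,i}$ applies $f_w$ to slot $\beta''$, where $w$ is the prefix of $s_\beta$ of length $i$.

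For the last level, use \Cref{lemma:strings} with $k=1$, and let $\cP_{G+1}=\conv\{0,a_1,\dots,a_b\}^D$. For $i\in[D]$, the $i$th component of $v_\beta$ is $a_{s_\beta(i)}$, and $F_{\beta,i}$ applies $f_{s_\beta(i)}$ to the $i$th component.

In both cases, $F_{\beta,i}$ takes values in $[0,1]$ on $\cP$, depends only on the first $i$ symbols of $s_\beta$, and satisfies $F_{\beta,i}(v_\beta)\ge1-\eta$. We view $\cP$ as a convex body in its linear span.

\paragraph{The deviation} Define weights on the blocks recursively by
\[
z_\emptyset(p)=1,\qquad z_{(\beta,i)}(p)=z_{\beta'}(p)\cdot\big(F_{\beta,i-1}(p)-F_{\beta,i}(p)\big),
\]
and let $\phi(p)=\sum_\beta z_\beta(p)\,v_\beta$. Roughly, if $p$ displays exactly $i-1$ correct symbols of $s_\beta$, then $\phi(p)$ displays the whole string of the child $(\beta,i)$. The factor $z_{\beta'}$ lets many blocks share a slot, at the price of one extra degree every $H$ levels.

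\begin{lemma}
\label{lemma:polytope}
For an absolute constant $C_0\ge1$, $\dim\cP\le C_0\eta^{-3}D\log D$. The map $\phi$ belongs to $\Phi_r$ and is $rN$-Lipschitz. Every test satisfies $F_{\beta,i}(\phi(p))\ge z_\beta(p)-\eta$ for all $p\in\cP$.
\end{lemma}

\paragraph{The oracle} The \emph{progress} $\prog_\beta(q)$ is the largest $i\ge1$ with $F_{\beta,i}(q)>2\eta$, or $0$ if there is none. We say that $q$ \emph{solves} a block $\beta$ of level $h$ if $\prog_\beta(q)=k_h$. A point is terminal if it solves the root, and there the oracle returns the zero function. At any other point, it runs Algorithm~\ref{alg:low}. Every answer is linear with values in $[-1/3,0]$, and is thus admissible.

\begin{algorithm}[t]
\caption{The oracle for constant precision}
\label{alg:low}
\DontPrintSemicolon
\KwIn{A point $q\in\cP$ that does not solve the root}
Let $\beta_1$ be the root\;
\For{$h=1,2,\dots$}{
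Set $i\gets\prog_{\beta_h}(q)$\;
\If{$h=G+1$ or $q$ solves $(\beta_h,i+1)$}{
Set $j_h\gets i+1$ and \Return $g_q=-\sum_{t\le h}4^{-t}F_{\beta_t,j_t}$\;
}
Set $j_h\gets i$ and $\beta_{h+1}\gets(\beta_h,i+1)$\;
}
\end{algorithm}

\subsection{Analysis}

Algorithm~\ref{alg:low} walks down the tree through unsolved blocks. At the last block shared by the walks of two strategies, one of the strategies fails the test chosen for the other. The deviation repairs this failure, and the decreasing weights make the repair outweigh all side effects.

\begin{lemma}
\label{lemma:low-gain}
The answers of Algorithm~\ref{alg:low} satisfy~\eqref{eq:gain} with $\alpha=\eta$.
\end{lemma}

On the other hand, barring an unlikely guess, a symbol is disclosed only after the corresponding child has been solved.

\begin{lemma}
\label{lemma:low-secrecy}
An algorithm that makes $N$ calls to the oracle reaches a terminal point with probability at most $\eta/100$.
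\end{lemma}

We therefore have an $(\eta,N,rN)$-hard family for $\Phi_r$. Given $d$, we choose $D$ as below, and bring the dimension up to exactly $d$ by multiplying $\cP$ with a unit cube, in which $\phi$ takes the value zero. \Cref{lemma:reduction} and~\eqref{eq:N} then give the following.

\begin{theorem}
\label{thm:low}
Let $r,H\ge1$ and $\eta=4^{-rH-3}$, and suppose that $D=\lfloor\eta^3d/(C_0\log d)\rfloor\ge2$. There is a polytope $\cP\subset\R^d$ on which computing an $(\eta/8)$-approximate $\Phi_r$-equilibrium takes more than
\[
\tfrac12D^{r+1-r(3/4)^H}-1
\]
queries. The hard games are symmetric with cost $c(p,q)=\inp{V(q),p}$, which is $\poly(d^r,1/\eta)$-Lipschitz in $q$.
\end{theorem}

The first part of \Cref{thm:low-informal} follows by choosing a constant $H$ with $r(3/4)^H<\zeta$. For the second, take $H=\lceil\log_{4/3}\log d\rceil$, so that $D^{r(3/4)^H}\le e^r$ and $\eta=(\log d)^{-O(r)}$.

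Because the answers are linear, the construction also has an online by-product. It applies to learners that play mixed strategies, as in the algorithm of~\citet{AFFLS26} for nonlinear deviations.

\begin{corollary}
\label{cor:online}
On the polytope of \Cref{thm:low}, for every $T\le N/2$ and every learner, some adaptive adversary with admissible linear losses forces expected $\Phi_r$-regret at least $\eta T/3$.
\end{corollary}

\section{Conclusions and future research}

In the $O(d^2/\epsilon^2)$ query bound obtained from optimal linear swap regret, the factor $1/\epsilon^2$ can be lowered to $\log(1/\epsilon)$ and no further, and the exponent of $d$ cannot be lowered at all. Three questions remain open. For $r\ge2$, we determine the exponent of $d$, but do not show that $d^{r+1}$ must multiply $\log(1/\epsilon)$. Our games have a polynomial Lipschitz constant in the opponent's strategy, and a dimension-free one might permit faster algorithms at constant precision. Finally, we do not know whether $O(d^2\log(1/\epsilon))$ queries can be achieved in polynomial time when $\cP$ is given by a separation oracle.

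\appendix

\section{Further related work}
\label{sec:related}

The closest query lower bound is that of~\citet{ADFGSZ26}, mentioned in the introduction. It reduces Brouwer fixed points to correlated equilibria of bounded support through a quadratic imitation game. The quadratic term in Algorithm~\ref{alg:high} is an instance of that standard device. Their hardness relies on unrestricted deviations and, by \Cref{prop:upper}, has no analogue for $\Phi_r$. Earlier, \citet{HN13} and~\citet{BB13} proved lower bounds for correlated equilibria of many-player games under pure-strategy payoff queries. On the algorithmic side, \citet{Zhang25} treat deviations of polynomial dimension, \citet{FP26} obtain $\Phi$-regret bounds through multicalibration, and \citet{PM26} improve on the $\sqrt T$ rate for linear swap regret in polyhedral games.

Several of our tools are borrowed. Oracles that disclose a secret one piece at a time go back to~\citet{NY83}; see~\citet{WS16} for the randomized setting. To prove memory lower bounds, \citet{MSSV22} place such an oracle behind a random matrix constraint and exploit the robust independence of the informative queries. In their setting, a subgradient reveals a whole row of the matrix. In ours, the matrix acts on the opponent's strategy, which lets us limit each answer to $O(1)$ bits about it. Partitions by random balls appear in~\citet{CCGGP98}, and \citet{LN05} use random partitions for Lipschitz extension. What we add is the bound on how much an adaptive algorithm can learn from the resulting function.

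Adversaries that traverse a tree underlie the swap regret lower bounds of~\citet{DDFG24} and~\citet{PR24}. The online lower bound of~\citet{ADFGSZ26} compresses such a tree using nearly orthogonal vectors. In those works the deviation is an arbitrary function. \Cref{lemma:strings} and the widths $k_h$ serve to realize it as an affine or low-degree endomorphism. The idea of letting an $\ell_1$-like component select the comparator in an $\ell_\infty$-like component, which our last level uses, comes from the lower bound of~\citet{AFFLS26}.

\section{Omitted proofs}
\label{sec:proofs}

We first treat the upper bound and the general reduction.

\begin{proof}[Proof of \Cref{prop:upper}]
Let $\cK_0=\Phi\times\Phi$ and $m=2\dim\Phi$, and measure volume in the affine hull of $\cK_0$. At step $t$, take the centroid of $\cK_{t-1}$, which is a pair of endomorphisms. Let $p_t$ and $q_t$ be fixed points of these two maps; they exist by Brouwer's theorem. Query $(p_t,q_t)$ to obtain subgradients $\ell_t$ and $\ell_t'$. The affine function
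\[
h_t(\phi,\phi')=\inp{\ell_t,p_t-\phi(p_t)}+\inp{\ell_t',q_t-\phi'(q_t)}
\]
is at least $-2$ on $\cK_0$ and vanishes at the centroid. If it vanishes on all of $\cK_0$, output the point mass at $(p_t,q_t)$. Otherwise, let $\cK_t=\cK_{t-1}\cap\{h_t\ge0\}$. A halfspace through the centroid retains at most a $1-1/e$ fraction of the volume~\citep{Gru60}. After $T=\lceil3m\log(3/\epsilon)\rceil$ steps, less than an $(\epsilon/3)^m$ fraction remains.

If some $\xi\in\cK_0$ had $h_t(\xi)\ge\epsilon$ for all $t$, then $\cK_T$ would contain $(1-\frac\epsilon3)\xi+\frac\epsilon3\cK_0$, whose volume is too large. By the minimax theorem, some convex combination of the $h_t$ is therefore at most $\epsilon$ on $\cK_0$. Output the same combination of the profiles $(p_t,q_t)$. In either case, taking one of the two deviations to be the identity and using the convexity of the costs shows that the output is an $\epsilon$-approximate $\Phi$-equilibrium.
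\end{proof}

\begin{proof}[Proof of \Cref{lemma:reduction}]
All balls are with respect to $\|\cdot\|$. Set
\[
\rho=\frac{\alpha}{16(L+1)},\qquad\Lambda=8d\log\frac{3d}{\rho},\qquad\omega=\frac{\alpha\rho}{800\,dQ\Lambda}.
\]
Let $U$ be a ball that contains the $2\rho$-neighborhood of $\cP$ and is so large that a ball of radius $\rho$ has a fraction $v\le1/(6Q)$ of its volume. Draw $J=\lceil\Lambda/v\rceil$ independent uniform \emph{centers} $u_1,\dots,u_J\in U$, and note that $\Lambda\le Jv\le2\Lambda$. Let $\bar u_j$ be a (measurably chosen) nearest point of $\cP$ to $u_j$, and let $g_j$ be an independent answer of the oracle at $\bar u_j$. Let $\chi_j(q)$ be $(\rho+\omega-\|q-u_j\|)/\omega$ clipped to $[0,1]$. We define the game by~\eqref{eq:game} with
\[
\pi_j(q)=\chi_j(q)\prod_{i<j}(1-\chi_i(q)).
\]

\emph{Regularity.} Take a $(\rho/d)$-net of $\cP$ with at most $(3d/\rho)^d$ points. Around a net point, the ball of radius $(1-1/d)\rho$ has probability at least $v/4$, so it contains no center with probability at most $e^{-\Lambda/4}$. The ball of radius $(1+2/d)\rho$ has probability at most $e^2v$, so it contains at most $15\Lambda$ centers in expectation. By a Chernoff bound, it contains more than $100\Lambda$ with probability at most $2^{-100\Lambda}$. Since $\omega\le\rho/d$, a union bound shows that the following holds with probability at least $0.9$: for every $q\in\cP$, some $\chi_j(q)$ equals $1$, and at most $100\Lambda$ of them are nonzero. We then call the game \emph{regular}.

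In a regular game, $\pi(q)$ is the law of the first success among independent trials with success probabilities $\chi_j(q)$. Coupling these trials gives
\[
\|\pi(q)-\pi(q')\|_1\le2\sum_j|\chi_j(q)-\chi_j(q')|\le\frac{400\Lambda}{\omega}\|q-q'\| .
\]
Regular games thus have the form claimed in the lemma.

\emph{Equilibria lead to terminal points.} In a regular game, the total benefit from $\phi$ is
\begin{align*}
\Gamma(p,q)&=c(p,q)-c(\phi(p),q)+c(q,p)-c(\phi(q),p)\\
&=\sum_{i,j}\pi_i(p)\pi_j(q)\big[g_j(p)-g_j(\phi(p))+g_i(q)-g_i(\phi(q))\big]\ge-2 .
\end{align*}
If $\pi_i(p)\pi_j(q)>0$, then $\|p-\bar u_i\|\le4\rho$ and $\|q-\bar u_j\|\le4\rho$. Replacing $(p,q)$ by $(\bar u_i,\bar u_j)$ changes the bracket by at most $8\rho(L+1)=\alpha/2$. Call $(p,q)$ \emph{revealing} if $\pi_j(p)+\pi_j(q)>0$ for some $j$ with $\bar u_j$ terminal. By~\eqref{eq:gain}, every other profile has $\Gamma\ge\alpha/2$. An $(\alpha/8)$-approximate $\Phi$-equilibrium has $\E\,\Gamma\le\alpha/4$. It therefore gives revealing profiles probability at least $(\alpha/4)/(2+\alpha/2)\ge\alpha/10$.

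\emph{Simulation.} Suppose that an algorithm makes at most $Q/2-1$ queries and succeeds with probability at least $2/3$ on every regular game. Run it on our random game, sample a profile from its output, and query that profile as well. This evaluates $c(\cdot,q)$ at no more than $Q$ points $q$. The last profile is revealing with probability at least $0.9\cdot\frac23\cdot\frac\alpha{10}=0.06\alpha$.

We simulate this run using the oracle, drawing the centers ourselves. To evaluate $c(\cdot,q)$, scan $j=1,\dots,J$ and stop after the first $j$ with $\chi_j(q)=1$. \emph{Open} every scanned center with $\chi_j(q)>0$, calling the oracle for $g_j$ if this is the first time. These are exactly the centers with $\pi_j(q)>0$. If the last profile is revealing, the simulation has thus called the oracle at a terminal point.

It remains to count the calls. Before an evaluation, condition on the secret, the coins of the algorithm (including those used for the final sample), and the indices, positions, and answers of the centers opened so far. This determines the next point $q$. All that is known about an unopened center is that it avoids the balls of radius $\rho+\omega$ around the earlier points at which it was scanned. It is uniform on the complement of those balls, whose total probability is at most $eQv\le1/2$. It therefore satisfies $0<\chi_j(q)<1$ with probability at most
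\[
2v\big((1+\omega/\rho)^d-1\big)\le4vd\omega/\rho .
\]
Summing over the $J$ centers and at most $Q$ evaluations gives at most $8Q\Lambda d\omega/\rho=\alpha/100$. Outside this event, any newly opened center ends the scan, so each evaluation makes at most one call. The simulation, stopped after $Q$ calls, thus reaches a terminal point with probability at least $0.05\alpha$. This contradicts secrecy.
\end{proof}

Next come the proofs for the construction of \Cref{sec:high}.

\begin{proof}[Proof of \Cref{lemma:high-gain}]
Let $K=5/\delta$. The function $p\mapsto K\|p-q\|_2^2+\inp{\ell,p}$ is convex, and its gradient has Euclidean norm at most $4Kd+1\le21d/\delta$ on $\cP$. So $g_q$ has Euclidean Lipschitz constant at most $1/(2d)$. It is admissible because $\cP-\cP\subseteq2dB_2$.

Let $R(p)=p-\psi(p)$, so that $\phi(p)=p-\lambda R(p)$ and $\|R(p)\|_2\le2d$. Let $p,q$ be nonterminal, let $\ell_p,\ell_q$ be the unit vectors chosen there, and put $t=\|p-q\|_2$. By construction, $\inp{\ell_p,R(p)}>\delta$ and $\inp{\ell_q,R(q)}>\delta$. Since $\|\psi(p)-\psi(q)\|_2\le t/2$,
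\[
\|R(p)-R(q)\|_2\le\tfrac32t\qquad\text{and}\qquad\inp{p-q,R(p)-R(q)}\ge\tfrac12t^2 .
\]
The left-hand side of~\eqref{eq:gain} equals $\lambda\delta/(42d^2)$ times
\begin{align*}
&\inp{\ell_q,R(p)}+\inp{\ell_p,R(q)}+2K\inp{p-q,R(p)-R(q)}-K\lambda\big(\|R(p)\|_2^2+\|R(q)\|_2^2\big)\\
&\qquad\ge2\delta-3t+Kt^2-8K\lambda d^2\ \ge\ 2\delta-\frac{9}{4K}-\frac\delta2\ \ge\ \delta .
\end{align*}
It is therefore at least $\delta^4/(3360d^4)\ge\delta^5$.
\end{proof}

\begin{proof}[Proof of \Cref{lemma:smallball}]
Let $s=|S|$; we may assume $s\ge1$. Let $X\in\R^{n\times s}$ have columns $x^j$ for $j\in S$. Write the square matrix $(x_i^j-a_i)_{i,j\in S}$ as $W+E$, where $W$ is lower triangular and $E$ is strictly upper triangular. Then
\[
|\det W|\ge\delta^{s/8},\qquad\|W\|_{\mathrm{op}}\le\sqrt n\,(d+1)\le d^2,\qquad\|E\|_{\mathrm{op}}\le n\delta .
\]
At least $s/2$ singular values of $W$ are at least $\delta^{1/4}/d^2$, since otherwise $|\det W|<(d^2)^{s/2}(\delta^{1/4}/d^2)^{s/2}=\delta^{s/8}$. The rows of $X$ indexed by $S$ form a rank-one perturbation of $W+E$, and adding rows does not decrease singular values. By Weyl's inequalities, at least $s/2-1$ of the singular values $\sigma_1,\dots,\sigma_s$ of $X$ are at least
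\[
\delta^{1/4}/d^2-n\delta\ge d^2\sqrt\delta ,
\]
where we used $\delta\le d^{-32}$.

The vector $d^2m$ is uniform in $[-1,1]^n$, so its density is at most $3^n$ times that of a standard Gaussian vector $\xi$. Let $\Delta=d^2\delta$ and $b'=(d^2b_j)_{j\in S}$. By Markov's inequality, the probability in the statement is at most
\[
3^n\Pr\big[\|X^\top\xi-b'\|_2^2\le s\Delta^2\big]
\le3^ne^{s/2}\,\E\exp\Big(-\frac{\|X^\top\xi-b'\|_2^2}{2\Delta^2}\Big)
\le5^n\prod_{i=1}^s\Big(1+\frac{\sigma_i^2}{\Delta^2}\Big)^{-1/2}.
\]
The last step evaluates the Gaussian integral in a basis of singular vectors; the integral is largest when $b'=0$. Every factor is at most $1$, and at least $s/2-1$ of them are at most $\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of \Cref{lemma:high-secrecy}]
We may assume that the algorithm is deterministic. A call \emph{passes} if it does not take the first branch of Algorithm~\ref{alg:high}. It \emph{inspects} $j\in[n]$ if it passes and $|x_i-a_i|\le\delta$ for all $i<j$. Let $(x^j,y^j)$ be the first call that inspects $j$, if there is one. We call such an index $j$ \emph{lucky} if $|x_j^j-a_j|<\delta^{1/8}$, and let $S$ be the set of inspected indices that are not lucky. A terminal call inspects every index. If one occurs, then either at least $n/2$ indices are lucky or $|S|\ge n/2$.

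For the first event, fix $M$ and the randomness of the oracle. Whether $j$ is inspected, and the point $x^j$, are then determined by $a_1,\dots,a_{j-1}$. Given these coordinates, $j$ is lucky with probability at most $d\delta^{1/8}$ over $a_j$. Hence at least $n/2$ indices are lucky with probability at most
\[
2^n(d\delta^{1/8})^{n/2}=(4d\delta^{1/8})^{n/2}\le\delta^{n/32}\le\delta^{12}.
\]

For the second event, fix $a$. The \emph{outcome} of a call is either ``pass'' or the index and sign chosen in the first branch. A sequence $o$ of $Q$ outcomes determines all the calls, and also $S$. Give weight $1$ to ``pass'' and weight $2/n$ to each of the $2n$ other outcomes. Let $w(o)$ be the product of the weights, so that $\sum_ow(o)=5^Q$. Given $M$, the sequence $o$ has probability at most $w(o)$. It has probability zero unless $M$ is \emph{compatible} with $o$, meaning that every passing call has $|y_i-(Mx)_i|\le\delta$ for at least $n/2$ rows $i$.

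Fix $o$ with $|S|\ge n/2$, and let $S_i=\{j\in S:|y_i^j-(Mx^j)_i|\le\delta\}$. Compatibility implies $\sum_i|S_i|\ge n^2/4$. There are at most $2^{n^2}$ possibilities for $(S_1,\dots,S_n)$. For each one, we apply \Cref{lemma:smallball} to the $n$ independent rows of $M$. It follows that $M$ is compatible with $o$ with probability at most $10^{n^2}\delta^{n^2/16-n/2}$. Summing over $o$,
\[
\Pr[\,|S|\ge n/2\,]\le5^Q\cdot10^{n^2}\cdot\delta^{-n/2}\cdot\delta^{n^2/16}.
\]
Each of the first three factors is at most $\delta^{-n^2/64}$. The product is thus at most $\delta^{n^2/64}\le\delta^{12}$.
\end{proof}

The remaining proofs concern \Cref{sec:low}.

\begin{proof}[Proof of \Cref{lemma:strings}]
We use the lemma of~\citet{JL84} in the following form. For $\tau\in(0,1)$ and any $m\ge2$ vectors in a Euclidean space, there is a linear map $\Pi$ into dimension $O(\tau^{-2}\log m)$ such that $|\inp{\Pi u,\Pi u'}-\inp{u,u'}|\le\tau\|u\|_2\|u'\|_2$ for any two of them.

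Take orthonormal vectors $e_w$ indexed by the nonempty strings of length at most $k$. For $s\in[b]^k$, let $u_s$ be the sum of $e_w$ over the nonempty prefixes $w$ of $s$, so that $\|u_s\|_2=\sqrt k$. Let $\nu=\eta/(2(k+1))$, and apply the lemma to these at most $3b^k$ vectors with $\tau=\nu/\sqrt k$. The resulting dimension is $O(k^4\eta^{-2}\log b)$. Define $a_s=(1,\Pi u_s)$, $f_\emptyset(t,x)=t$, and, for nonempty $w$,
\[
f_w(t,x)=(1-\eta)\inp{\Pi e_w,x}+2\nu(k+1-|w|)\,t .
\]
For every $w$, including the empty string, $f_w(a_s)$ is within $\nu$ of
\[
(1-\eta)\,\mathbf 1\{w\text{ is a prefix of }s\}+2\nu(k+1-|w|).
\]
This quantity is at least $2\nu$, and it drops by at least $2\nu$ when a symbol is appended to $w$. This gives the first property. It is at least $1-\eta+2\nu$ if $w$ is a prefix of $s$, and at most $\eta-2\nu$ otherwise. This gives the second.
\end{proof}

\begin{proof}[Proof of \Cref{lemma:polytope}]
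Consider a level $h\le G$ and write $o=o(h)$. The level has at most $2^oD^{1-(3/4)^o}$ slots, and $k_h^4\le16D^{(3/4)^o}$. Hence $\dim\cP_h=O(2^HD\eta^{-2}\log b)$, and the same bound holds for the last level. By~\eqref{eq:N}, $\log b=O(G\log D)$. The total is $O(G^22^G\eta^{-2}D\log D)=O(\eta^{-3}D\log D)$.

By \Cref{lemma:strings}, each difference $F_{\beta,i-1}-F_{\beta,i}$ at a level $h\le G$ is linear with values in $[0,1]$ on $\cP$. By induction, $z_\beta$ is a product of $\lceil|\beta|/H\rceil\le r$ such differences, which belong to distinct edges on the path from the root to $\beta$. In particular, $z_\beta$ takes values in $[0,1]$, has degree at most $r$, and is $r$-Lipschitz. There are at most $N$ blocks and $\|v_\beta\|\le1$, so $\phi$ is $rN$-Lipschitz.

We claim that the weights at each level sum to at most $1$. This is clear at level $1$. Telescoping over $i$, the sum at level $h+1$ is at most
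\[
\sum_{\beta'}z_{\beta'}(p)\sum_{\beta''}F_{(\beta',\beta''),0}(p),
\]
where $(\beta',\beta'')$ ranges over level $h$. The inner sum is at most $1$, because this is so at each of the points that generate $\cP_h$. The blocks $\beta'$ make up level $h-o(h)$, so the claim follows by induction. Since $0\in\cP_h$ for every $h$, we conclude that $\phi(p)\in\cP$.

Finally, $F_{\beta,i}$ is linear and nonnegative on $\cP$, so $F_{\beta,i}(\phi(p))\ge z_\beta(p)F_{\beta,i}(v_\beta)\ge z_\beta(p)-\eta$.
\end{proof}

\begin{proof}[Proof of \Cref{lemma:low-gain}]
Let $p,q$ be nonterminal, and let $h$ be the last level at which their walks visit the same block. Write $g_q=-\sum_t4^{-t}F_t$, where $F_t=F_{\beta_t,j_t}$ comes from the walk of $q$. Put $u_t=1-F_t(p)\ge0$.

For $t<h$, both walks move from $\beta_t$ to $(\beta_t,j_t+1)$. Hence $\prog_{\beta_t}(p)=j_t$, and
\[
F_{\beta_t,j_t}(p)-F_{\beta_t,j_t+1}(p)\ge1-u_t-2\eta .
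\]
For $t\le h$, the weight $z_{\beta_t}(p)$ is a product of such differences from distinct levels before $t$, each in $[0,1]$. So $z_{\beta_t}(p)\ge1-\sum_{s<t}(u_s+2\eta)$, and \Cref{lemma:polytope} gives
\[
F_t(\phi(p))-F_t(p)\ge u_t-\sum_{s<t}u_s-2t\eta\qquad(t\le h).
\]
For $t>h$, we use $F_t(\phi(p))-F_t(p)\ge-1$. Multiply by $4^{-t}$ and sum. Since $\sum_{t>s}4^{-t}=4^{-s}/3$, each $u_s$ with $s<h$ has a positive coefficient. As $\sum_t2t4^{-t}\le1$, we obtain
\begin{equation}
\label{eq:one-sided}
g_q(p)-g_q(\phi(p))\ge4^{-h}\big(u_h-\tfrac13\big)-\eta .
\end{equation}
The same bound holds with $p$ and $q$ exchanged; let $u_h'\ge0$ be the corresponding quantity.

We claim that $\max\{u_h,u_h'\}\ge1-2\eta$. If the two points have different progress at $\beta_h$, say $\prog_{\beta_h}(q)>\prog_{\beta_h}(p)$, then $j_h>\prog_{\beta_h}(p)$. If the progress is the same, then by the choice of $h$ one of the walks stops at $\beta_h$, say that of $q$, and again $j_h>\prog_{\beta_h}(p)$. In both cases $F_h(p)\le2\eta$, by the definition of progress. This proves the claim. Adding~\eqref{eq:one-sided} to its counterpart and using $16\eta\le4^{-h}\le\frac14$, the left-hand side of~\eqref{eq:gain} is at least
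\[
4^{-h}\big(\tfrac13-2\eta\big)-2\eta\ge\tfrac{16}{3}\eta-\tfrac52\eta\ge\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \Cref{lemma:low-secrecy}]
We compare the oracle with an idealized one. The idealized oracle keeps, for each block $\beta$, the length $e_\beta$ of an \emph{exposed} prefix of $s_\beta$, initially $0$. It follows the same rules as the true oracle, except that it computes $\prog_\beta(q)$ using only the tests with $i\le e_\beta$. If the walk stops at a block $\beta$ with index $j_h=e_\beta+1$, it exposes that symbol and increments $e_\beta$. Its behavior depends only on exposed symbols. Given the history, the unexposed symbols are therefore independent and uniform.

The idealized oracle regards a block as solved only if all its symbols are exposed. It exposes the $i$th symbol of a block $\beta$ of level at most $G$ only if it regards $(\beta,i)$ as solved. By induction on the tree, it declares a point terminal only after all $N$ symbols have been exposed. Each call exposes at most one symbol, so this does not happen during the first $N$ calls.

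The true and the idealized runs coincide, including on which points are terminal, unless some call $q$ of the idealized run has $F_{\beta,i}(q)>2\eta$ with $i>e_\beta$. Fix the call and the pair $(\beta,i)$, and condition on the history and on all the other symbols. The part of $q$ read by $F_{\beta,i}$ can be written as $\sum_s\lambda_sa_s$, with $\lambda_s\ge0$ and $\sum_s\lambda_s\le1$. By \Cref{lemma:strings}, the value of $f_w$ at this point is at most $\eta$ plus the total weight of the strings $s$ that have $w$ as a prefix. The $b$ possible values of the unexposed symbol give distinct strings $w$ of equal length. At most $1/\eta$ of them can have value above $2\eta$, so the conditional probability is at most $1/(\eta b)$. A union bound over the $N$ calls and $N$ symbols gives $N^2/(\eta b)=\eta/100$.
\end{proof}

\begin{proof}[Proof of \Cref{cor:online}]
Run two copies of the learner. In round $t$ they announce mixed strategies $\mu_t$ and $\mu_t'$. Draw $p_t\sim\mu_t$ and $q_t\sim\mu_t'$ independently, and give the loss $g_{q_t}$ to the first copy and $g_{p_t}$ to the second. By independence, the expected sum of their regrets against $\phi$ in this round equals the expectation of the left-hand side of~\eqref{eq:gain} at $(p_t,q_t)$. The run makes $2T\le N$ calls. By \Cref{lemma:low-gain,lemma:low-secrecy}, this expectation is at least $\eta-(\eta+2)\eta/100\ge2\eta/3$. One of the two copies therefore has expected regret at least $\eta T/3$, and its adversary can simulate the other copy.
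\end{proof}

\end{document}
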